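# SHARP LOCAL RATES OF THE TIME-DISCRETIZED MONOTONIC SCHEMES FOR SMALL PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonic schemes of quantum control depend on two parameters $\delta,\eta$ and on the weight $\alpha$ of the fluence penalty. Salomon [*ESAIM: M2AN* (2007) 77–93] proved that their time discretization converges, linearly if $\alpha$ is large. We study the local convergence factor $\rho$ of the implicit schemes for small $\alpha$, uniformly in small time steps. The system has finitely many levels, and the simple top eigenstate of the observable is assumed to be reached by a regular, nondegenerate local minimizer of the fluence. We prove that $1-\rho$ is at most a constant times $\alpha^2(\delta+\eta-\delta\eta)/((\alpha+\delta)(\alpha+\eta))$. For $\delta,\eta$ bounded away from 2, this order is exact when they lie on the same side of $\alpha$, and in all cases under an observability condition on the global phase. Thus the Zhu–Rabitz scheme needs of the order of $\alpha^{-2}$ iterations per digit, no pair $(\delta,\eta)$ does better than $\alpha^{-1}$, and $\delta=\eta=\alpha$ achieves $\alpha^{-1}$. In a two-level example, adding a constant to the dipole leaves the cost functional unchanged but lowers the count for Krotov's scheme from $\alpha^{-2}$ to $\alpha^{-1}$.

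**Mathematics Subject Classification.** 49M05, 65K10, 81Q93.

**Keywords and phrases.** Quantum control, monotonic schemes, rate of convergence, Volterra operators.

## INTRODUCTION

The Krotov algorithm of Tannor *et al.* [13] and the algorithm of Zhu and Rabitz [16] are standard tools for computing laser fields. They are the cases $(\delta,\eta)=(1,0)$ and $(1,1)$ of a family due to Maday and Turinici [6], for which a monotonic time discretization was built in [7]. Salomon [9] proved that the discrete schemes converge, and that they do so linearly under a strong penalization. The time-continuous schemes are analyzed in [1, 4]. The estimates of [9] treat all parameters alike, and the experiment reported there shows linear convergence under a far weaker penalization. This raises the question studied here: as the penalization vanishes, how does the rate deteriorate, and does the choice of $(\delta,\eta)$ affect its order?

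We consider a system with $d\ge2$ levels, for instance a space discretization, governed by

$$i\partial_t\psi=(H_0+V-\mu\varepsilon(t))\psi,\qquad \psi(0)=\psi_{init},\quad|\psi_{init}|=1.$$

The matrices $H_0,V,\mu$ are Hermitian, and the potential $V$ commutes with the dipole $\mu$. The functional to be maximized is

$$J(\varepsilon)=\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T\varepsilon^2(t)\,dt .$$

The observable $O$ is positive semidefinite, and its largest eigenvalue is assumed to be simple. Rescaling $O$ and $\alpha$, we take this eigenvalue equal to 1. Yields close to 1 generally require a small $\alpha$.

We suppose that the top eigenstate is reached by a field that locally minimizes the fluence $\int\varepsilon^2$ among the fields reaching it, under the usual regularity and second-order conditions (H1)–(H2) of Section 2.2. Let $\rho$ be the convergence factor of the implicit scheme at the nearby maximizer of the discrete functional, and set

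$$r=(\delta+\eta-\delta\eta)\,\frac{\alpha}{\alpha+\delta}\,\frac{\alpha}{\alpha+\eta}.\tag{1}$$

For small $\alpha$ and small time steps we prove that $1-\rho\le Cr$. For $\delta,\eta$ bounded away from 2, we prove that $1-\rho\ge cr$ if $\delta,\eta\ge\alpha$, if $\delta,\eta\le\alpha$, or if an additional condition (H3) holds. The constants do not depend on the time step. In particular:

| Scheme | $(\delta,\eta)$ | Order of $1-\rho$ under (H1)–(H2) |
|---|---|---|
| Zhu–Rabitz | $(1,1)$ | $\alpha^2$, with an exact constant |
| Under-relaxed | $(\alpha,\alpha)$ | $\alpha$, optimal in the family |
| Krotov | $(1,0)$ | between $\alpha^2$ and $\alpha$; equal to $\alpha$ under (H3) |

Both extremes occur for Krotov's scheme. All these results concern the final stage of the convergence of the field, and not the initial growth of the yield.

The closest quantitative work is that of Schirmer and de Fouquieres [10]. They treat the schemes as sequential updates and, for unpenalized problems, obtain upper bounds on the speed which show that long steps are harmful in back-and-forth sweeping. Our estimates are two-sided and concern the directions along which only the fluence varies, which play no role without a penalty. The slowing down of Krotov's method near an optimum is also familiar from computations [2]. For specially constructed quadratic problems, cyclic and symmetrized coordinate descent are known to be slower than gradient descent [12, 14]. To our knowledge, the law (1) and the role of the global phase are new.

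Section 1 recalls the discrete setting. In Section 2 we describe the Hessian for small $\alpha$, and in Section 3 we linearize the schemes. The upper bound on $1-\rho$ is proved in Section 4. Section 5 contains the lower bounds and an example. The proof that uses (H3) is given in the appendix.

## 1. DISCRETE OPTIMAL CONTROL SETTING

Let $h=T/N$. We identify $\mathbb R^N$ with the step functions in $L^2(0,T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We regard $\mathbb C^d$ as $\mathbb R^{2d}$, with $u\cdot v=\operatorname{Re}\langle u|v\rangle$. When eigenvectors are involved, these real spaces are complexified, the dot being extended bilinearly and $\langle\cdot,\cdot\rangle$ sesquilinearly.

The split-operator step and its divided difference are

$$U(s)=e^{-ihH_0/2}e^{-ih(V-\mu s)}e^{-ihH_0/2},\qquad U[s,s']=\frac{U(s)-U(s')}{h(s-s')},$$

the latter being extended by continuity to $s=s'$. The state and the cost are given by

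$$\psi_0=\psi_{init},\qquad\psi_{j+1}=U(\varepsilon_j)\psi_j,\qquad J_h(\varepsilon)=\psi_N\cdot O\psi_N-\alpha\|\varepsilon\|^2 .$$

Throughout, $\delta,\eta\in[0,2[$ and $(\delta,\eta)\neq(0,0)$. Given $\varepsilon^k$ and its state $\psi^k$, the implicit scheme of [7, 9] performs a backward sweep from $\chi_N^k=O\psi_N^k$,

$$\tilde\varepsilon^k_j=(1-\eta)\varepsilon^k_j+\frac\eta\alpha\,\chi^k_{j+1}\cdot U[\varepsilon_j^k,\tilde\varepsilon_j^k]\psi_j^k,\qquad \chi_j^k=U(\tilde\varepsilon_j^k)^*\chi_{j+1}^k,\tag{2}$$

and then a forward sweep from $\psi_0^{k+1}=\psi_{init}$,

$$\varepsilon^{k+1}_j=(1-\delta)\tilde\varepsilon^k_j+\frac\delta\alpha\,\chi^k_{j+1}\cdot U[\varepsilon_j^{k+1},\tilde\varepsilon_j^k]\psi_j^{k+1},\qquad \psi_{j+1}^{k+1}=U(\varepsilon_j^{k+1})\psi_j^{k+1}.\tag{3}$$

If $h\|\mu\|^2\le\alpha$, each scalar equation has a unique root by contraction. Otherwise we select the roots close to the maximizer under study (see Lem. 3.1). No relation between $h$ and $\alpha$ is imposed.

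## 2. VARIATIONS IN $J_h$

### 2.1. Gradient and Hessian

Given $\varepsilon$, put $P_j=U(\varepsilon_{N-1})\cdots U(\varepsilon_j)$, $P_N=Id$, and

$$\mu_j=P_{j+1}e^{-ihH_0/2}\mu\, e^{ihH_0/2}P_{j+1}^*,\qquad b_j=i\mu_j\psi_N .$$

Since $V$ and $\mu$ commute,

$$P_{j+1}U(\varepsilon_j+s)P_j^*=e^{ihs\mu_j},\qquad \frac{\mu_{j+1}-\mu_j}h=P_{j+1}\,i[H_0,\mu]\,P_{j+1}^*+O(h).\tag{4}$$

For $z\in\mathbb C^d$ define

$$Be=h\sum_lb_le_l,\qquad (L_ze)_j=(i\mu_jz)\cdot h\Big(\sum_{l<j}b_le_l+\tfrac12b_je_j\Big).$$

By (4), $\psi_N(\varepsilon+e)=e^{ihe_{N-1}\mu_{N-1}}\cdots e^{ihe_0\mu_0}\psi_N$. As $i\mu_j$ is skew-symmetric, this gives

$$z\cdot\psi_N(\varepsilon+e)=z\cdot\psi_N+z\cdot Be-\langle L_ze,e\rangle+O(\|e\|^3).\tag{5}$$

Hence $\varepsilon$ is critical if and only if $\alpha\varepsilon=B^*O\psi_N$. In that case $J_h(\varepsilon+e)=J_h(\varepsilon)-\alpha\langle Ae,e\rangle+O(\|e\|^3)$, where

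$$\alpha A=\alpha Id+L+L^*-K,\qquad L=L_{O\psi_N},\qquad K=B^*OB\ge0.\tag{6}$$

We extend $\psi_N(\cdot)$, $B$ and $L_z$ to $L^2(0,T)$ by first averaging the fields over each time step.

### 2.2. Assumptions

Fix a field $\bar\varepsilon\in L^2(0,T)$ whose exact final state $\varphi$ satisfies $O\varphi=\varphi$. Let $Y$ be the complex orthogonal complement of $\varphi$, of real dimension $m=2d-2$, and let $\Pi$ be the orthogonal projector onto $Y$. With $P(t)$ the exact propagator from $t$ to $T$, set

$$\bar\mu(t)=P(t)\mu P(t)^*,\quad\bar b=i\bar\mu\varphi,\quad \bar Be=\int_0^T\bar b\,e,\quad(\bar L_ze)(t)=(i\bar\mu(t)z)\cdot\int_0^t\bar b\,e .$$

The function $\bar\mu$ is $C^1$, since $\bar\mu'=P\,i[H_0,\mu]P^*$. We write $\bar W=\bar L_\varphi$, $\bar F=\Pi\bar B$ and $E=\ker\bar F$. The following assumptions are in force in the rest of the paper.

**(H1)** $\bar F$ maps $L^2(0,T)$ onto $Y$.

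**(H2)** $\bar\varepsilon=\bar B^*\bar\xi$ for some $\bar\xi\in Y$, and $\bar G=Id+\bar L_{\bar\xi}+\bar L_{\bar\xi}^*$ is coercive on $E$.

By the continuous analogue of (5), $\bar G$ is the Hessian of the Lagrangian $\frac12\|\varepsilon\|^2-\bar\xi\cdot\psi(T)$. These are therefore the classical sufficient conditions for $\bar\varepsilon$ to minimize the fluence locally under the constraint $\Pi\psi(T)=0$.

All statements below are for $\alpha$ and $h$ small enough. The thresholds and the positive constants $c,C$ are independent of $\alpha,h,\delta,\eta$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.3. Small penalization

**Lemma 2.1.** *In a fixed neighborhood of $\bar\varepsilon$ in $L^2(0,T)$, $J_h$ has exactly one critical point $\varepsilon^*$. At this point $O\psi_N=\psi_N+\alpha\xi$ with $\xi\in Y$, and $(\varepsilon^*,\xi)\to(\bar\varepsilon,\bar\xi)$ as $(\alpha,h)\to0$.*

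*Proof.* Since $B^*\psi_N=0$, the critical points correspond to the zeros in $L^2(0,T)\times Y$ of

$$\Phi(\varepsilon,\xi)=\big(\varepsilon-B^*\xi,\ \Pi\psi_N+\alpha(Id-O)^{-1}\xi\big).$$

At such a zero, $\varepsilon=B^*\xi$ is automatically a step function.

The derivatives of order $n$ of $\varepsilon\mapsto P_j$ are bounded by $(\|\mu\|\sqrt T)^n$. The field $\bar\varepsilon$ is $C^1$ by (H2), so the splitting is consistent at $\bar\varepsilon$. Consequently

$$\max_j\|P_j-P(jh)\|\le C(h+\|\varepsilon-\bar\varepsilon\|).\tag{7}$$

Thus $\Phi(\bar\varepsilon,\bar\xi)\to0$, and by (5) the differential of $\Phi$ at this point converges in norm to $(e,w)\mapsto(\bar Ge-\bar F^*w,\bar Fe)$. This operator is invertible by (H1)–(H2), and the second derivatives of $\Phi$ are uniformly bounded near $(\bar\varepsilon,\bar\xi)$. The inverse function theorem gives a unique zero in a fixed ball, and this zero tends to $(\bar\varepsilon,\bar\xi)$. Finally, if a critical point $\varepsilon$ is close to $\bar\varepsilon$, then $\varepsilon=B^*\xi$, (7) and (H1) force $\xi$ to be close to $\bar\xi$. □

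From now on, all discrete operators are taken at $\varepsilon^*$. Put $W=L_{\psi_N}$, $R=L_\xi$, $G=Id+R+R^*$ and $F=\Pi B$. Since $W+W^*=B^*B$, we have

$$L=W+\alpha R,\qquad A=G+\alpha^{-1}F^*(Id-O)F.\tag{8}$$

By (4) and (7), $\mu_j$ and its difference quotients converge uniformly to $\bar\mu$ and $\bar\mu'$. In particular $B,W,R$ converge to $\bar B,\bar W,\bar L_{\bar\xi}$ in Hilbert–Schmidt norm.

By (H1)–(H2), we can fix $s_0\ge0$ such that $G_0=\bar G+s_0\bar F^*\bar F$ is coercive on $L^2(0,T)$. Define

$$Q=G_0^{-1}-G_0^{-1}\bar F^*(\bar FG_0^{-1}\bar F^*)^{-1}\bar FG_0^{-1}.\tag{9}$$

The operator $Q$ is symmetric, $Q\bar F^*=0$, and $Q\bar Ge=e$ for $e\in E$. It is thus the inverse of the compression of $\bar G$ to $E$, extended by zero on $E^\perp$.

**Lemma 2.2.** *We have $A\ge c\,Id$, so that $\varepsilon^*$ is a strict local maximizer. Moreover, $A^{-1}-Id$ is bounded in Hilbert–Schmidt norm, and $A^{-1}\to Q$ in norm as $(\alpha,h)\to0$.*

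*Proof.* Write $A=G_1+F^*SF$, with $G_1=G+s_0F^*F$ and $S=\alpha^{-1}(Id-O)-s_0Id$ on $Y$. Then $G_1-G_0\to0$ in Hilbert–Schmidt norm, $S>0$ and $S^{-1}\to0$. This gives the first claim, and the others follow from

$$A^{-1}=G_1^{-1}-G_1^{-1}F^*(S^{-1}+FG_1^{-1}F^*)^{-1}FG_1^{-1}.\qquad\square$$

## 3. LINEARIZED MONOTONIC SCHEMES

### 3.1. Iteration matrix

Set

$$x=\frac\alpha{\alpha+\delta},\qquad y=\frac\alpha{\alpha+\eta},\qquad M=\big(y\,Id+(1-y)L^*\big)\big(x\,Id+(1-x)L\big),$$

and $\sigma=x(1-y)+y(1-x)$. Then $r=(\delta+\eta-\delta\eta)xy$, and

$$0<r\le\alpha\sigma\le\alpha,\qquad|x-y|\le\sigma,\qquad1-\sigma=xy+(1-x)(1-y).\tag{10}$$

We also put $L_0=L+\frac\alpha2Id$, so that $L_0+L_0^*=\alpha A+K>0$.

**Lemma 3.1.** *Near $\varepsilon^*$, equations (2)–(3) define a smooth map $\varepsilon^k\mapsto\varepsilon^{k+1}$ which fixes $\varepsilon^*$. Its differential there is $\Gamma=Id-rM^{-1}A$.*

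*Proof.* Propagate $\psi$ with $\varepsilon^*+f$, and propagate $\chi$ with $\varepsilon^*+g$ from $O\psi_N(\varepsilon^*+e)$. By (4), the vectors $P_j\psi_j$, $P_{j+1}\chi_{j+1}$ and the matrix $P_{j+1}U[\varepsilon_j^*+f_j,\varepsilon_j^*+g_j]P_j^*$ are, to first order,

$$\psi_N+h\sum_{l<j}b_lf_l,\qquad O\psi_N+OBe-h\sum_{l>j}g_l\,i\mu_lO\psi_N,\qquad i\mu_j+\tfrac h2(f_j+g_j)(i\mu_j)^2 .$$

The scalar product appearing in (2)–(3) is therefore $(\alpha\varepsilon^*+Ke-Lf-L^*g)_j$ to first order.

Let $e,\tilde e,e^+$ be the variations of $\varepsilon^k,\tilde\varepsilon^k,\varepsilon^{k+1}$. Taking $(f,g)=(e,\tilde e)$ and then $(f,g)=(e^+,\tilde e)$, we obtain

$$(\alpha+\eta L^*)(\tilde e-e)=-\eta\alpha Ae,\qquad(\alpha+\delta L)(e^+-e)=-\delta\alpha Ae+\big((1-\delta)\alpha-\delta L^*\big)(\tilde e-e).$$

The matrices on the left have positive definite symmetric parts, because $L_0+L_0^*>0$ and $\delta,\eta<2$. So the implicit function theorem applies. With $u=(\alpha+\eta L^*)^{-1}\alpha Ae$ we have $\tilde e-e=-\eta u$, and the second equation becomes $(\alpha+\delta L)(e^+-e)=-\alpha(\delta+\eta-\delta\eta)u$. □

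The factorization of $M$ and the combination $\delta+\eta-\delta\eta$ are those of unsymmetric over-relaxation [15], except that here $K$ does not enter the triangular factors.

### 3.2. Convergence factor

Let $\rho$ be the spectral radius of $\Gamma$. The eigenvalues of $\Gamma$ are the numbers $1-r\nu$ such that

$$Ae=\nu Me,\qquad e\in\mathbb C^N\setminus\{0\}.\tag{11}$$

Exchanging $\delta$ and $\eta$ transposes $M$, and hence leaves these numbers unchanged. The next lemma is the quadratic part of the monotonicity formula of [7].

**Lemma 3.2.** *Let*

$$D=\frac r\alpha K+\frac{(2-\delta)(2-\eta)}2\,xy\,Id+2(1-x)(1-y)L_0^*L_0 .\tag{12}$$

*Then $M+M^*=rA+D$, and every solution of (11) satisfies*

$$\gamma:=2\operatorname{Re}\nu-r|\nu|^2=|\nu|^2\,\frac{\langle De,e\rangle}{\langle Ae,e\rangle}>0.\tag{13}$$

*Moreover, $1-\rho^2=r\min\gamma$, the minimum being taken over these solutions.*

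*Proof.* Put $\omega=\delta+\eta-\delta\eta$. By (6),

$$(\alpha+\delta)(\alpha+\eta)(M+M^*-rA)=\alpha\omega K+\alpha^2(2-\omega)Id+\alpha\delta\eta(L+L^*)+2\delta\eta L^*L .$$

Completing the square gives $M+M^*=rA+D$. Testing this identity on $e$ gives $\langle De,e\rangle=(2\operatorname{Re}\nu^{-1}-r)\langle Ae,e\rangle$, which is (13). Finally, $1-|1-r\nu|^2=r\gamma$. □

A standard argument shows that $\rho$ is the actual rate of the nonlinear iteration.

**Lemma 3.3.** *Fix $\alpha,h,\delta,\eta$. For every $\varepsilon^0$ close enough to $\varepsilon^*$, we have $\limsup_k\|\varepsilon^k-\varepsilon^*\|^{1/k}\le\rho$, with equality for almost every such $\varepsilon^0$.*

*Proof.* The inequality is Ostrowski's theorem ([8], Sect. 10.1). Assume $\rho>0$ and split $\mathbb R^N=X_1\oplus X_2$ according to the eigenvalues of modulus $\rho$ and the others. The difference of two orbits satisfies $\Delta^{k+1}=(\Gamma+\Gamma_k)\Delta^k$, where $\Gamma_k$ is uniformly small and tends to zero. In norms adapted to the splitting, the cone $\{\Delta\ne0:\ |\Delta_2|\le|\Delta_1|\}$ is then invariant. In this cone $\Delta_1^{k+1}=\Gamma\Delta_1^k+o(|\Delta_1^k|)$, so that $|\Delta^k|^{1/k}\to\rho$. Each translate of $X_1$ thus contains at most one initial field for which the inequality is strict, and Fubini's theorem concludes. □

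## 4. A SPEED LIMIT FOR THE SCHEMES

We look for a solution of (11) with bounded $\nu$. The difficulty is that $\bar W$ is a Volterra operator, so its spectrum is $\{0\}$ and bounds on norms give no information about eigenvalues. We show that the endpoint constraint, which is encoded in $Q$, always creates one.

### 4.1. Constrained Volterra operators

We use perturbation determinants, following the method of [3]. The following facts are classical (see [3, 11] for the first two and [5], Chap. IV, for the third).

**(F1)** The eigenvalues $z_n$ of a Hilbert–Schmidt operator $X$ satisfy $\sum|z_n|^2\le\|X\|_{HS}^2$. If $X$ is of trace class, then $\operatorname{tr}X=\sum z_n$ and $\det(Id+X)=\prod(1+z_n)$.

**(F2)** If $X,X'$ are Hilbert–Schmidt operators without nonzero eigenvalues and $X-X'$ is of trace class, then $\det\big((Id+X)(Id+X')^{-1}\big)=e^{\operatorname{tr}(X-X')}$. Indeed, both regularized determinants equal 1.

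**(F3)** If $Z_n$ converges in norm to a compact operator $Z$, then each nonzero eigenvalue of $Z$ is a limit of spectral points of $Z_n$.

**Lemma 4.1.** *For every $y\in[0,1]$, the operator $Q\big(y\bar W+(1-y)\bar W^*\bar W\big)$ has a nonzero eigenvalue.*

*Proof.* We omit the bars in this proof. Recall that $W+W^*=B^*B$ and that $B\ne0$.

If the claim fails for $y=0$, then $Q^{1/2}W^*WQ^{1/2}=0$. So $W$ vanishes on $E$ and has finite rank. By (F1), $\operatorname{tr}B^*B=2\operatorname{tr}W=0$, which is false.

Let now $y>0$, $s=(1-y)/y$ and $M_0=(Id+sW^*)W$. Suppose that $QM_0$ has no nonzero eigenvalue. The kernel of $G-Id$ is

$$k(t,t')=\big(i\mu(\max(t,t'))\xi\big)\cdot b(\min(t,t')),$$

which is Lipschitz. The formula $k(t,t')=k(0,t')+\int_0^t\partial_1k(\cdot,t')$ expresses $G-Id$ as an operator of rank at most one plus a product of two Hilbert–Schmidt operators. Hence $G_0-Id$, $Q-Id$ and $QM_0-W$ are of trace class. By (F2), there is a constant $a$ such that

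$$f(\tau):=\det\big((Id+\tau QM_0)(Id+\tau W)^{-1}\big)=e^{a\tau}.\tag{14}$$

We shall contradict this by proving that $f$ lies between two negative powers of $\tau$.

For real $u$ we have $\langle M_0u,u\rangle\ge\frac12|Bu|^2$, so $(G_0+\tau M_0)^{-1}$ is bounded uniformly in $\tau\ge0$. Put

$$\Sigma_\tau=F(G_0+\tau M_0)^{-1}F^*,\qquad X_\tau=(G_0+\tau M_0)(Id+\tau W)^{-1}.$$

Formula (9) gives

$$G_0(Id+\tau QM_0)(G_0+\tau M_0)^{-1}=Id+F^*\Sigma_0^{-1}F\big[(G_0+\tau M_0)^{-1}-G_0^{-1}\big].$$

The determinant of the right-hand side is $\det\Sigma_\tau/\det\Sigma_0$. Therefore

$$f(\tau)=\frac{\det X_\tau\,\det\Sigma_\tau}{\det G_0\,\det\Sigma_0}.\tag{15}$$

We first estimate $\det X_\tau$. The operators $S_\tau=Id-(Id+\tau W)^{-1}$ are uniformly bounded, and $W^*=B^*B-W$ gives

$$X_\tau-Id=\big[(G_0-Id)(Id-S_\tau)+sB^*BS_\tau\big]-sWS_\tau .$$

The bracket is bounded in trace norm. The operator $WS_\tau=\tau W^2(Id+\tau W)^{-1}$ is bounded in Hilbert–Schmidt norm. It is also of trace class with spectrum $\{0\}$, so its trace vanishes. Thus the eigenvalues $z_n$ of $X_\tau-Id$ satisfy $|\sum z_n|+\sum|z_n|^2\le C$. Furthermore,

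$$X_\tau^{-1}=(G_0+\tau M_0)^{-1}+(Id+sW^*)^{-1}\big(Id-G_0(G_0+\tau M_0)^{-1}\big)$$

is uniformly bounded. Hence $|1+z_n|\ge c$, and $\big|\log|1+z_n|-\operatorname{Re}z_n\big|\le C|z_n|^2$. Summing over $n$, we get $c\le|\det X_\tau|\le C$.

We turn to $\Sigma_\tau$, for $\tau\ge1$. Given $w\in Y$, let $u=(G_0+\tau M_0)^{-1}F^*w$. Then $\Sigma_\tau w=Fu$, and $\|u\|\ge c|w|/\tau$ by (H1). Consequently

$$|w|\,|\Sigma_\tau w|\ge\langle(G_0+\tau M_0)u,u\rangle\ge c\,\tau^{-2}|w|^2+\tfrac\tau2|\Sigma_\tau w|^2 .$$

The $m$ singular values of $\Sigma_\tau$ thus lie between $c\tau^{-2}$ and $2\tau^{-1}$. By (15),

$$c\,\tau^{-2m}\le|f(\tau)|\le C\tau^{-m}\qquad(\tau\ge1).$$

Since $m>0$, this is incompatible with (14). □

### 4.2. Existence of a slow mode

**Theorem 4.2.** *Assume (H1)–(H2). For all $\delta,\eta$, problem (11) has a solution with $|\nu|\le C$. Consequently*

$$1-\rho\le Cr\le C\alpha .$$

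*Proof.* Otherwise there is a sequence of parameters, with $(\alpha,h)\to0$, along which all the eigenvalues $1/\nu$ of $Z=A^{-1}M$ on $\mathbb C^N$ tend uniformly to zero. By symmetry we may assume $x\le y$, and we may also assume that $y\to y_\infty$.

By Lemma 2.2, $Z-xy\,Id=(A^{-1}-Id)M+(M-xy\,Id)$ is bounded in Hilbert–Schmidt norm. By (F1), one of the $N$ eigenvalues is within $CN^{-1/2}$ of $xy$. Hence $xy\to0$, and so $x\to0$.

On $L^2(0,T)$, the spectrum of $Z$ consists of the numbers $1/\nu$ and of $xy$, so it shrinks to $\{0\}$. But $Z$ converges in norm to $Q(y_\infty\bar W+(1-y_\infty)\bar W^*\bar W)$. This contradicts Lemma 4.1 and (F3). The last claim follows from $\rho\ge1-r|\nu|$ and (10). □

## 5. RATE OF CONVERGENCE

In this section and in the appendix, we fix $\delta_0\in[1,2[$ and assume $\delta,\eta\le\delta_0$. Constants and thresholds may depend on $\delta_0$.

### 5.1. General lower bound

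**Theorem 5.1.** *Assume (H1)–(H2). Then*

$$1-\rho\ge c\,r\,\frac{\alpha^2+\delta\eta}{(\alpha+\delta)(\alpha+\eta)}.$$

*In particular, $1-\rho\asymp r$ if $\delta,\eta\ge\alpha$ or if $\delta,\eta\le\alpha$. For $\delta=\eta=\alpha$ we have $1-\rho\asymp\alpha$, which is the best order in the family.*

*Proof.* Take a solution of (11) with $\langle Ae,e\rangle=1$, and put $\beta=\langle De,e\rangle$. Then $\|e\|\le C$ and $\beta\le C$. We have

$$\operatorname{Re}\langle Me,e\rangle=\tfrac12(\beta+r),\qquad\operatorname{Im}\langle Me,e\rangle=(y-x)\operatorname{Im}\langle L_0e,e\rangle .$$

Since $r\le\alpha\sigma\le2\sigma\operatorname{Re}\langle L_0e,e\rangle$ and $|x-y|\le\sigma$, it follows that

$$|\nu|^{-1}=|\langle Me,e\rangle|\le\tfrac12\beta+\sigma|\langle L_0e,e\rangle| .$$

By (10) and (12),

$$|\langle L_0e,e\rangle|^2\le C\min\big(\|e\|^2,\|L_0e\|^2\big)\le\frac{C\beta}{1-\sigma}.$$

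As $\gamma=|\nu|^2\beta$, we obtain

$$\gamma^{-1/2}\le\frac{\sqrt\beta}2+\frac{C\sigma}{\sqrt{1-\sigma}}.\tag{16}$$

Hence $\gamma\ge c(1-\sigma)$, which gives the stated bound by Lemma 3.2. The remaining claims follow from $1-\sigma=\frac12+2(x-\frac12)(y-\frac12)$ and Theorem 4.2. □

**Theorem 5.2.** *Assume (H1)–(H2) and fix $\delta,\eta\in\,]0,2[$. As $(\alpha,h)\to0$,*

$$1-\rho\sim\Big(\frac1\delta+\frac1\eta-1\Big)\frac{\alpha^2}\Lambda,\qquad\Lambda=\max_{e\in E\setminus\{0\}}\frac{\|\bar We\|^2}{\langle\bar Ge,e\rangle}>0 .$$

*Proof.* The number $\Lambda$ is the largest eigenvalue of $Q\bar W^*\bar W$, and is positive by Lemma 4.1. Here $x,y,\sigma,r\to0$, so that $A^{-1}M\to Q\bar W^*\bar W$ and $D\to2\bar W^*\bar W$. By (F3), some $\nu$ tends to $1/\Lambda$, whence $\min\gamma\le2/\Lambda+o(1)$. Conversely, $\beta\le\|A^{-1/2}DA^{-1/2}\|\to2\Lambda$, and (16) gives $\min\gamma\ge2/\Lambda-o(1)$. Thus $1-\rho\sim r/\Lambda$. □

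**Remark 5.3.** By (8), (H1) and Lemma 2.2, the extreme eigenvalues of $\alpha A$ are of orders $\alpha$ and 1. Gradient ascent with the best fixed step therefore needs of the order of $\alpha^{-1}$ iterations per digit. Near $\varepsilon^*$, the Zhu–Rabitz scheme is slower than this by a factor of order $\alpha^{-1}$. The choice $\delta=\eta=\alpha$ removes the loss and remains monotonic.

### 5.2. Krotov's scheme and the global phase

For $(\delta,\eta)=(1,0)$, the preceding results give $c\alpha^2\le1-\rho\le C\alpha$. In this case the last term of (12) vanishes, and the only damping of order one comes from $K$. For $e\in E$, the vector $\bar Be$ is a multiple of $i\varphi$, so in the limit $K$ only detects the variation of the global phase of the final state. The next assumption requires that this phase detect every slow mode. We denote by $q(t)$ the orthogonal projector of $\mathbb R^{2d}$ onto $\bar b(t)^\perp$.

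**(H3)** The following three conditions hold.

- (a) $\bar b(t)\ne0$ for all $t\in[0,T]$.
- (b) If $\nu\in i\mathbb R$, and if $e$ and $w$ in the complexifications of $L^2(0,T)$ and $Y$ satisfy $\bar Ge+\bar F^*w=\nu\bar We$ and $\bar Be=0$, then $e=0$.
- (c) If $w\in Y$ and the solution of $u'=q'u$, $u(0)=q(0)w$ satisfies $u(T)=q(T)w$, then $w=0$.

The equation in (c) is parallel transport on the unit sphere along $\bar b/|\bar b|$. Condition (c) plays the role of (b) at $\nu=\infty$.

**Theorem 5.4.** *Under (H1)–(H3), uniformly for $(\delta,\eta)\in[0,\delta_0]^2\setminus\{(0,0)\}$,*

$$1-\rho\asymp(\delta+\eta-\delta\eta)\,\frac{\alpha}{\alpha+\delta}\,\frac{\alpha}{\alpha+\eta}.$$

*If (H1)–(H2) hold but (H3b) fails, then Krotov's scheme satisfies $1-\rho=o(\alpha)$ as $(\alpha,h)\to0$.*

*Proof.* The upper bound is Theorem 4.2, and the lower bound is proved in the appendix. If $(e,w,\nu)$ violates (H3b), then $e\in E$, and applying $Q$ gives $e=\nu Q\bar We$. For Krotov's scheme $A^{-1}M\to Q\bar W$, so by (F3) some eigenvalue of (11) tends to $\nu$. The corresponding $\gamma$ tends to $2\operatorname{Re}\nu=0$. □

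### 5.3. An example

Take $T=2\pi$, $V=0$, $\psi_{init}=(1,0)$ and

$$H_0=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\mu=\begin{pmatrix}\kappa&1\\1&\kappa\end{pmatrix},\qquad O=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The real constant $\kappa$ only changes the phase of the state, so $J_h$ does not depend on it.

**Proposition 5.5.** *At the global maximizer $\varepsilon^*=0$, Krotov's scheme satisfies $1-\rho\asymp\alpha^2$ if $\kappa=0$, and $1-\rho\asymp\alpha$ for each fixed $\kappa\neq0$.*

*Proof.* Here $\bar\varepsilon=0$, $\bar\xi=0$, $\bar G=Id$ and $\bar b(t)=(i\kappa,ie^{it})$. In real orthonormal coordinates of $i\mathbb R\varphi\oplus Y$, this reads $\bar b(t)=(\kappa,\cos t,\sin t)$. So (H1)–(H2) hold.

If $\kappa=0$, then $b_j\in Y=\ker O$, whence $K=0$ and $D=x\,Id$. By (13), the mode given by Theorem 4.2 has $\gamma\le C\alpha$. Thus $1-\rho\le C\alpha^2$, and Theorem 5.1 gives the reverse bound.

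If $\kappa\ne0$, we check (H3). Condition (a) is clear. In (b), $\bar Be=0$ means that $e=\sum_{|n|\ge2}e_ne^{int}$. The kernel of $\bar W$ is $\kappa^2+\cos(t-t')$ for $t'<t$, so that, modulo $\operatorname{span}(\cos t,\sin t)$,

$$\bar We^{int}=-i\lambda_ne^{int}+\frac{i\kappa^2}n,\qquad\lambda_n=\frac{\kappa^2}n+\frac n{n^2-1}.$$

The equation in (b) gives $e_n=-i\nu\lambda_ne_n$. The $\lambda_n$ are distinct, so at most one $e_n$ is nonzero. Taking the mean value of the equation then gives $\nu e_n=0$, and hence $e=0$.

In (c), $\bar b/|\bar b|$ runs once along a circle of latitude of the two-sphere. Parallel transport along this circle is a rotation by $\pm2\pi\kappa/\sqrt{1+\kappa^2}$, which fixes no nonzero tangent vector. Hence $q(0)w=0$. Since $\bar b(0)\notin Y$, we get $w=0$. Theorem 5.4 concludes. □

We do not know whether (H3) holds for generic systems.

## APPENDIX: LOWER BOUND UNDER THE PHASE CONDITION

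We prove by compactness that $\gamma\ge c$ under (H1)–(H3). Suppose instead that $\gamma\to0$ along a sequence of solutions of (11) with $(\alpha,h)\to0$. By symmetry we may assume $x\le y$. Since $\gamma\ge c(1-\sigma)$, we have $x\to0$ and $y\to1$, and then $\eta\to0$. Moreover,

$$\frac r\alpha\ge(1-\eta)(1-x)y\to1,\qquad\alpha\le Cx,\qquad r\le2x .$$

### 1. First estimates

Normalize $\|e\|=1$ and put $w=\alpha^{-1}(Id-O)Fe$. By (8), equation (11) becomes

$$Ge+F^*w=\nu Me.\tag{17}$$

Since $A\ge c\,Id$ and $M$ is bounded, $|\nu|\ge c$. By (H1) and (17), $|w|\le C|\nu|$. Hence $|Fe|\le C\alpha|\nu|$ and $\langle Ae,e\rangle\le C(1+\alpha|\nu|^2)$. Now (12)–(13) give

$$|\nu|^2\big(\langle Ke,e\rangle+x\big)\le C\gamma\,(1+x|\nu|^2).$$

As $\gamma\to0$, the left-hand side tends to zero. Using also $\langle Ke,e\rangle\ge|(Id-\Pi)Be|^2$ and $2\operatorname{Re}\nu=\gamma+r|\nu|^2$, we get

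$$x|\nu|^2\to0,\qquad\nu Be\to0,\qquad\operatorname{Re}\nu\to0.\tag{18}$$

### 2. Bounded frequencies

Suppose that $\nu$ is bounded along a subsequence. After extraction, $\nu$ and $w$ converge and $e$ converges weakly. The operators $G-Id$ and $M$ converge in norm to the compact operators $\bar G-Id$ and $\bar W$, so (17) shows that $e$ converges strongly. Its limit has norm one and, by (18), violates (H3b).

### 3. Unbounded frequencies

We may now assume $|\nu|\to\infty$. Put $\nu'=y(1-x)\nu$ and

$$v_j=-w+\nu'h\sum_{l<j}b_le_l\quad(0\le j\le N),\qquad k_j=\tfrac12\,b_j\cdot(v_j+v_{j+1}),$$

so that $k=\nu'We-F^*w$. Rescale $e$, and with it $w,v,k$, so that $\|e\|+\max_j|v_j|=1$. The factor is at most one, so (18) is preserved.

By (8), $M=y(1-x)\big(W+\frac{1-y}yW^*W\big)+O(x)$. Equation (17) therefore reads

$$k=e+g+f,\qquad g=(R+R^*)e-\frac{1-y}yW^*(k+F^*w),\qquad\|f\|\le Cx|\nu| .\tag{19}$$

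Write $\|p\|_{BV}=\max|p_j|+\sum|p_{j+1}-p_j|$. By (H3a), $|b_j|\ge c$, and $\nu'he_j=b_j\cdot(v_{j+1}-v_j)/|b_j|^2$. Summation by parts gives, for any scalar sequence $p$ and any interval of indices $I$,

$$\Big|\nu'h\sum_{j\in I}e_jp_j\Big|\le C\|p\|_{BV}.\tag{20}$$

In particular, $e\rightharpoonup0$ in $L^2(0,T)$.

Let $a_j=i\mu_j\xi$. By (20), the sums $s_j=h\sum_{l\le j}b_le_l$ and $s'_j=h\sum_{l>j}a_le_l$ are uniformly $O(1/|\nu|)$. The $j$-th component of $(R+R^*)e$ is $a_j\cdot s_j+b_j\cdot s_j'$, and its increment is $(a_{j+1}-a_j)\cdot s_j+(b_{j+1}-b_j)\cdot s_j'$. Since also $\|W^*p\|_{BV}\le C\|p\|$ and $y\to1$, we conclude that $\|g\|_{BV}\to0$.

Next, $|v_{j+1}|^2-|v_j|^2=2h\operatorname{Re}(\nu'e_jk_j^*)$, the star denoting complex conjugation. Summing and using (18)–(20), we find

$$\max_j\big||v_j|^2-|w|^2\big|\le2|\operatorname{Re}\nu'|+C\|g\|_{BV}+Cx|\nu|^2\to0 .$$

If $w$ tended to zero along a subsequence, so would $v$, $k$ and, by (19), $e$, contrary to the normalization. After extraction, $w\to w_\infty\ne0$. By (18), both $v_0=-w$ and $v_N=-w+\nu'Be$ tend to $-w_\infty$.

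Finally, let $q_j$ be the orthogonal projector onto $b_j^\perp$, and put $u_j=q_jv_j=q_jv_{j+1}$. Then

$$u_{j+1}-u_j=(q_{j+1}-q_j)v_{j+1},\tag{21}$$

and $(q_{j+1}-q_j)/h$ converges uniformly to $q'$. By Ascoli's theorem, a subsequence of $(u_j)$ converges uniformly to a function $u$. In the decomposition

$$v_{j+1}=u_j+\frac{k_jb_j}{|b_j|^2}+\frac{v_{j+1}-v_j}2,$$

the second term tends weakly to zero by (19). So does the third, since it is bounded and its primitive is $O(h)$. Passing to the limit in (21), we obtain

$$u'=q'u,\qquad u(0)=-q(0)w_\infty,\qquad u(T)=-q(T)w_\infty .$$

The real or the imaginary part of $w_\infty$ then violates (H3c). Hence $\gamma\ge c$, and Lemma 3.2 gives $1-\rho\ge cr$. □

## REFERENCES

[1] L. Baudouin and J. Salomon, Constructive solution of a bilinear optimal control problem for a Schrödinger equation. *Syst. Control Lett.* **57** (2008) 453–464.

[2] R. Eitan, M. Mundt and D.J. Tannor, Optimal control with accelerated convergence: Combining the Krotov and quasi-Newton methods. *Phys. Rev. A* **83** (2011) 053426.

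[3] I.C. Gohberg and M.G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS (1969).

[4] K. Ito and K. Kunisch, Optimal bilinear control of an abstract Schrödinger equation. *SIAM J. Control Optim.* **46** (2007) 274–287.

[5] T. Kato, *Perturbation Theory for Linear Operators*. Springer (1966).

[6] Y. Maday and G. Turinici, New formulations of monotonically convergent quantum control algorithms. *J. Chem. Phys.* **118** (2003) 8191–8196.

[7] Y. Maday, J. Salomon and G. Turinici, Monotonic time-discretized schemes in quantum control. *Numer. Math.* **103** (2006) 323–338.

[8] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press (1970).

[9] J. Salomon, Convergence of the time-discretized monotonic schemes. *ESAIM: M2AN* **41** (2007) 77–93.

[10] S.G. Schirmer and P. de Fouquieres, Efficient algorithms for optimal control of quantum dynamics: the Krotov method unencumbered. *New J. Phys.* **13** (2011) 073029.

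[11] B. Simon, *Trace Ideals and Their Applications*, 2nd edn. AMS (2005).

[12] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* **185** (2021) 487–520.

[13] D. Tannor, V. Kazakov and V. Orlov, Control of photochemical branching: Novel procedures for finding optimal pulses and global upper bounds, in *Time Dependent Quantum Molecular Dynamics*, J. Broeckhove and L. Lathouwers Eds., Plenum (1992) 347–360.

[14] P. Xiao, Z. Xiao and R. Sun, Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366 (2019).

[15] D.M. Young, *Iterative Solution of Large Linear Systems*. Academic Press (1971).

[16] W. Zhu and H. Rabitz, A rapid monotonically convergent iteration algorithm for quantum optimal control over the expectation value of a positive definite operator. *J. Chem. Phys.* **109** (1998) 385–391.
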